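# Approximating Generalized Merge Distance for All Doubling Cost Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The generalized merge distance (GMD) scores an entity resolution result by the cheapest legal sequence of cluster splits and merges that corrects it. Its definition allows any nonnegative, symmetric, monotone cost functions, but the known algorithm requires them to satisfy a functional equation called operation order independence. We give a deterministic near-linear time approximation algorithm that does not need this equation. If the costs are *doubling*, meaning that $f(2x,2y)\le Kf(x,y)$, its approximation factor depends only on $K$. This covers all symmetric polynomials with nonnegative coefficients. Without doubling, the cost of its output is at most an absolute constant times the GMD with all cluster sizes scaled up by an absolute constant. Unless P = NP, some constant loss is unavoidable, even for one fixed pair of doubling costs and clusters of at most 11 records. We also compute GMD exactly in linear time when a nonnegative, nondecreasing, concave function of $x+y$ is added to each order independent cost.

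## 1. INTRODUCTION

An Entity Resolution (ER) algorithm partitions records according to the entities they describe. One way to judge its output $R$ is to ask how much work would turn $R$ into a gold standard $S$. Menestrina, Whang and Garcia-Molina [1] formalized this as the generalized merge distance, in which a split or merge with parts of sizes $x$ and $y$ costs $f_s(x,y)$ or $f_m(x,y)$.

Their main theorem applies when both costs are *operation order independent*:
$$f(x,y)+f(x+y,z)=f(x,z)+f(x+z,y).$$
It says that any *bare necessities path* is then optimal. Such a path splits $R$ into its intersections with the clusters of $S$ and merges these intersections into $S$. The linear-time Slice algorithm evaluates one such path.

A small example shows what happens when the equation fails. Let $f_s=f_m=(xy)^2$, $R=\{\langle a,b,c,d,e,f\rangle\}$ and $S=\{\langle a,b,c\rangle,\langle d,e,f\rangle\}$.

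| Path | Cost |
|---|---|
| Split $R$ directly into $S$ | $81$ |
| Detach $d,e,f$ one at a time, then merge them | $25+16+9+1+4=55$ |

Table 1: Two paths from $R$ to $S$

With two gold clusters of size $m$, the only bare necessities path costs $m^4$, while the second path costs less than $3m^3$. Slice can therefore be wrong by a factor linear in the number of records. A good path may have to separate records that both partitions keep together. The way it separates them affects a cluster of $R$ and a cluster of $S$ at once, so clusters can no longer be treated independently.

Our contributions are the following.

- We approximate GMD in near-linear time, within a factor depending only on $K$, for all $K$-doubling cost functions. For arbitrary cost functions the guarantee is relative to a rescaled distance (Sections 4 and 5.1). The constants are large, and we have not optimized them.
- We extend exact linear-time computation to order independent costs plus a nonnegative, nondecreasing, concave function of $x+y$ (Section 5.2).
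- We give a fixed pair of doubling costs for which GMD has no polynomial-time approximation scheme unless P = NP (Section 6).

## 2. FRAMEWORK

Let $R$ and $S$ be partitions of $N$ records. A *cost function* is a nonnegative, symmetric function of two positive integers that is nondecreasing in each. A path of binary splits and merges from $R$ to $S$ is *legal* if every merge produces a subset of a cluster of $S$. The least cost of a legal path is $GMD(R,S)$. Arithmetic operations and evaluations of cost functions take unit time.

A cost function is *$K$-doubling* if $f(2x,2y)\le Kf(x,y)$ for all $x,y$. The doubling functions include constants, $\min(x,y)$, $\max(x,y)$ and all the configurations proposed in [1]. They are closed under sums, products and positive powers. We write $f^{(c)}(x,y)=f(cx,cy)$, and $GMD^{(c)}$ for the distance under $f_s^{(c)}$ and $f_m^{(c)}$.

The letter $v$ ranges over the clusters of $R$ and of $S$, a common cluster being counted twice. We put $f_v=f_s$ for $v\in R$ and $f_v=f_m$ for $v\in S$. A *fragment* is a nonempty intersection $e=r\cap s$ with $r\in R$ and $s\in S$. Each fragment thus lies in two clusters.

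**Definition 2.1.** *A* layout *divides each fragment into* pieces *and gives each cluster a binary tree whose leaves are the pieces it contains. The* weight *of a node is the total size of the pieces below it. An internal node in the tree of $v$ costs $f_v(x,y)$, where $x,y$ are the weights of its children.*

By [1, Theorem 4.1], some minimum cost legal path performs all its splits before its merges. Such a path is a layout, with the trees of $R$ read downward and those of $S$ upward. Conversely, every layout gives a legal path. Hence **GMD is the minimum cost of a layout**.

By monotonicity, shrinking or deleting pieces never increases the cost of a tree. When constructing a layout, we may therefore give a fragment $e$ pieces of total size *at least* $|e|$ and shrink them afterward.

## 3. EXISTING RESULTS

The closest earlier result is the theorem of [1] described above. We know of no earlier approximation guarantee or hardness result for GMD beyond order independence. Other related work is as follows.

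- **Particular measures.** Basic merge distance [2] and Variation of Information [3] are order independent instances of GMD [1]. Barnes [4] surveys these and other ER measures.
- **Split and merge scores.** Xiang et al. [5] define measures by passing through the partition into fragments, which they never subdivide.
- **Single trees.** Glassey and Karp [6] show that a Huffman tree minimizes the sum of any nondecreasing concave function of the internal node weights. Fujiwara and Jacobs [7] study general costs of leaf depths. In both works there is one tree and its leaves are given.

We borrow several techniques: heavy paths [8], filtering of fractional solutions [9], charging each group in a sorted fractional solution to the preceding group [10], and multiplicative weights for resource sharing [11, 12].

## 4. MERGE DISTANCE WITHOUT ORDER INDEPENDENCE

**Theorem 4.1.** *There is a deterministic algorithm that, for any cost functions $f_s,f_m$, runs in time $N\log^{O(1)}N$ and returns a legal path from $R$ to $S$ of cost at most*
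$$2^{20}\cdot GMD^{(2^{15})}(R,S).$$
*If both cost functions are $K$-doubling, this is at most $2^{20}K^{15}\cdot GMD(R,S)$.*

We describe trees fractionally by flows, and use a linear program to make the two clusters containing a fragment agree on its pieces. This section develops the program and its rounding. Section 5.1 completes the proof.

### 4.1 Routes and Flows

Let $\lceil x\rceil_2$ be the least of $1,2,4,\dots$ that is at least $x$, except that $\lceil0\rceil_2=0$. The *levels* are $1,2,4,\dots,\lceil N\rceil_2$, and $L$ is their number. For a fragment $e$, put $A_e=\lceil|e|\rceil_2$. We think of every tree as being built from the bottom up, even if it will be executed as splits.

**Definition 4.1.** *A* route *is a sequence of levels*
$$t_0\le b_1<t_1\le b_2<\dots\le b_q<t_q,\qquad q\ge0.$$
*It starts at $t_0$ and ends at $t_q$. Its $j$th* leg *has* type $(b_j,t_j)$ *and* boards *at level $t_{j-1}$.*

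A route is the approximate history of a record that starts in a piece of size $t_0$. On leg $j$, the subtree holding the record grows from weight $t_{j-1}$ to weight $b_j$. It is then attached to a heavier subtree, giving weight $t_j$.

**Definition 4.2.** *A* flow $\mu$ *assigns nonnegative masses to routes. Let $s_\mu(p)$ be the mass starting at $p$, and let $\mu(i;b,t)$ be the mass boarding type $(b,t)$ at level $i$. Define*
$$z_\mu(b,t)=\max_i\frac{\mu(i;b,t)}{i},\qquad \lambda(\mu)=\max_i\frac{\text{mass ending at }i}{i},$$
*and, for a cost function $F$,*
$$\mathrm{cost}_F(\mu)=\sum_p\frac{s_\mu(p)}{p}F(p,p)+\sum_{b<t}z_\mu(b,t)F(b,t).$$

We call the first sum the *start charge*. The quantity $z_\mu(b,t)$ estimates how many subtrees of type $(b,t)$ are needed. All of $z$, $\lambda$ and $\mathrm{cost}_F$ are monotone, subadditive and positively homogeneous in $\mu$.

We will see that a tree pays for the start charges of all its pieces but one. The exception, an *anchor*, may be much larger than everything attached to it. The next definition describes this situation.

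**Definition 4.3.** *A* gap *is a pair $(H,A)$, where $A$ is a level and $H<A$ is a level or $0$. A route is* clean *for this gap if either $t_q\le H$, or $q\ge1$, $b_q\le H$ and $t_q\ge A$.*

A clean route starts at a level at most $H$ and has no entry strictly between $H$ and $A$. It stays clean if $H$ is increased. We use the convention $F(0,A)=0$.

### 4.2 A Linear Relaxation

Put $F_v=f_v^{(2048)}$. An *option* for a fragment $e$ is of one of two kinds.

- A *cut* option consists of a level $p\le|e|/2$ and, for each of the two clusters containing $e$, a route starting at $p$.
- A *whole* option specifies, for each of these two clusters, either a route starting at $A_e$ or a *claim* that $e$ is its anchor.

Each leg in an option is also labeled with a level $k$, representing the number of subtrees of its type. If the type is $(b,t)$, we say that the leg uses the *fleet* $(b,t,k)$.

The variables of the program are:

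- for each fragment, a probability distribution on its options;
- for each cluster $v$ and fleet $\phi$, a number $o_v(\phi)\in[0,1]$;
- for each cluster $v$, a probability distribution $\gamma_v$ on the gaps and one further choice, "no gap".

An option of $e$ with probability $\pi$ puts mass $\pi|e|/2$ on each of its routes. This defines a flow $\mu_v$ for every cluster. We impose the following constraints for all clusters $v$, fragments $e$ of $v$, fleets $\phi=(b,t,k)$, levels $i$ and $A$, and gaps $(H,A)$:

$$\frac{\text{mass of }\mu_v\text{ boarding }\phi\text{ at }i}{ik}\le o_v(\phi),\tag{1}$$
$$\Pr[e\text{ uses }\phi\text{ in }v]\le o_v(\phi),\tag{2}$$
$$\frac{\text{mass of }\mu_v\text{ ending at }i}{i}\le1,\tag{3}$$
$$\sum_{e'\subseteq v:\,A_{e'}=A}\Pr[e'\text{ makes a claim in }v]\le\sum_{H'}\gamma_v(H',A),\tag{4}$$
$$\Pr[e\text{ has a route in }v\text{ not clean for }(H,A)]\le1-\sum_{H'\le H}\gamma_v(H',A).\tag{5}$$

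Write $\Gamma_v=\sum_{H,A}\gamma_v(H,A)F_v(H,A)$. The *value* to be minimized is
$$\sum_v\Big(\sum_p\frac{s_{\mu_v}(p)}pF_v(p,p)+\sum_{b,t,k}k\,o_v(b,t,k)F_v(b,t)+\Gamma_v\Big).$$
An *$\varepsilon$-solution* may violate each of (1)–(5) by an additive $\varepsilon$.

**Lemma 4.2.** *The program has a feasible solution of value $B^*\le4\,GMD^{(2^{15})}(R,S)$. Moreover, either $B^*=0$, or $D/4\le B^*\le8ND$ for some value $D$ of some $F_v$ at a pair of levels.*

*Proof.* Take an optimal layout for the costs $F_v^{(16)}=f_v^{(2^{15})}$. Whenever a fragment $e$ has a piece larger than $|e|/4$, enlarge one such piece to all of $e$ and delete the others. No weight grows by more than a factor of four. Thus the new layout costs at most $GMD^{(2^{15})}$ under the costs $F_v^{(4)}$. Each fragment is now either a single piece or has only pieces of size at most $|e|/4$.

Fix a cluster $v$, and let $C_v$ be the cost of its tree under $F_v^{(4)}$. At each internal node, call one child of maximum weight *heavy* and the other *light*. Following heavy children partitions the nodes into paths, each ending at a leaf. One path begins at the root, and we call its leaf the *root leaf*. Every other path begins at a light node.

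Give a light node of weight $y$, with a sibling of weight $x\ge y$, the type $(b,t)=(\lceil y\rceil_2,\lceil x+y\rceil_2)$. Then $b<t$ and
$$F_v(b,t)\le F_v^{(4)}(y,x).\tag{6}$$

*Routes.* A record in a piece of size $\ell$ receives the route starting at $\lceil\ell\rceil_2$ whose legs are the types of the light nodes from its leaf up to the root. Suppose that, moving upward, it enters a heavy path at a node of weight $w$. Then it boards that path's type at level $\lceil w\rceil_2$, or ends at that level if the path is the root path. Records entering a given path at nodes of weight at most $i$ all lie below the highest such node. Hence at most $i$ records board or end at level $i$ on any one path.

*Options.* A fragment $e$ with several pieces chooses a uniformly random record outside the root leaves of its two trees. At least $|e|/2$ records are eligible. The two routes of the chosen record form a cut option. A fragment with one piece takes the whole option given by its two routes. In both cases, each record used carries mass between $1/2$ and $1$.

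If $v$ has $n>0$ light nodes of type $(b,t)$, label the legs of this type with $k=\lceil n\rceil_2$ and set $o_v(b,t,k)=1$. Set all other $o_v$ to zero. Constraints (1)–(3) hold, and by (6) the fleets cost at most $2C_v$.

A piece of size $\ell$ has start charge at most $F_v(\lceil\ell\rceil_2,\lceil\ell\rceil_2)$. Unless it is the root leaf, this is at most $F_v(b,t)$ for the light node at the top of its heavy path. Different pieces give different light nodes, so these charges total at most $C_v$.

*The root leaf.* It carries no mass unless it is a whole fragment $e$, so suppose that it is. Let $y$ be the largest weight of a light node, or $0$ if there is none, and put $H=\lceil y\rceil_2$. The sibling of a heaviest light node lies on the root path and so has weight at least $|e|$. Therefore $F_v(H,A_e)\le C_v$.

If $H\ge A_e$, the start charge of $e$ is at most $F_v(H,A_e)$. If $H<A_e$, replace the route of $e$ in $v$ by a claim and put $\gamma_v(H,A_e)=1$. Every other route in $v$ then has $q\ge1$, $b_q\le H$ and $t_q\ge A_e$, so it is clean. Clusters without a claim choose "no gap". Constraints (4) and (5) hold, and $v$ contributes at most $4C_v$.

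Finally, $B^*$ is a linear combination of values of the $F_v$ at pairs of levels. Its nonzero coefficients are at least $1/4$ and sum to at most $8N$. Take $D$ to be the largest value that occurs. □

### 4.3 From Flows to Trees

**Lemma 4.3.** *Let $\mu$ be a flow with $\lambda(\mu)\le\Lambda$, and let $F=f^{(c)}$ for a cost function $f$ and an integer $c\ge2\Lambda+17$. Suppose that for each level $p$ we have at most $s_\mu(p)/p$ pieces of size $p$. Then there is a tree on these pieces whose cost under $f$ is at most $24\,\mathrm{cost}_F(\mu)$.*

*If $(H,A)$ is a gap and no route of $\mu$ has an entry strictly between $H$ and $A$, one more piece of size $A$ can be included, increasing the bound by $F(H,A)$.*

*Proof.* **Step 1: making the numbers of subtrees integral.** Call a type *rare* if $0<z_\mu<1$. Sort the rare types $(b,t)$ by nonincreasing $b$. Divide the list into consecutive groups $G_1,G_2,\dots$, each with total $z_\mu$ less than $2$, and each but the last with total at least $1$. For every group but the last, let $\tau_j\in G_j$ minimize $F$. Then
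$$F(\tau_j)\le\sum_{\tau\in G_j}z_\mu(\tau)F(\tau).$$

Modify each route at its first rare leg, if it has one. If this leg's type is in $G_1$, end the route just before the leg. If it is in $G_j$ with $j>1$, change the type to $\tau_{j-1}$ and end the route just after the leg. The sorting ensures that the result is a route.

The mass diverted from one group at level $i$ is at most $2i$. So $G_1$ adds at most $2$ to $\lambda$. A type $\tau_j=(b,t)$ delivers mass at most $\sum_{i\le b}2i<4b$ to level $t$. The $\tau_j$ are distinct, so together they deliver at most $\sum_{b<t}4b<4t$. The modified flow $\bar\mu$ therefore has $\lambda(\bar\mu)\le\Lambda+6$. It has the same starting masses as $\mu$ and uses no new entries.

Set $Z(\tau_j)=2$, set $Z=0$ on the other rare types, and set $Z=\lceil z_\mu\rceil$ on all remaining types. Then $z_{\bar\mu}\le Z$ and
$$\sum_\tau Z(\tau)F(\tau)\le2\sum_\tau z_\mu(\tau)F(\tau).\tag{7}$$

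**Step 2: building the tree.** Give each type $\tau$ a set of $Z(\tau)$ *carriers*, which collect subtrees and join them. We also maintain one initially empty subtree, the *trunk*. Process the levels in increasing order. The *parcels* at level $i$ are the pieces of size $i$ and the subtrees delivered by carriers of types $(b,i)$. Each will have weight at most $i$.

At level $i$, consider the types $(b,t)$ in turn. Give parcels to a type until it has received weight at least $\bar\mu(i;b,t)$ or no parcels remain. Join all leftover parcels to the trunk, one at a time.

A type with $Z\ge1$ carriers receives weight at most $(Z+1)i$ at level $i$. Assign each of its parcels to the carrier that has so far received the least at this level. Each carrier then gets at most $3i$. It thus gets less than $6i$ up to level $i$, and less than $6b$ in all.

A carrier of type $(b,t)$ joins its parcels in order of arrival, starting a new subtree whenever the weight would exceed $b$. Any two consecutive subtrees together weigh more than $b$, so there are at most $12$. They become parcels at level $t$.

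The weight given to type $(b,t)$ exceeds its mass in $\bar\mu$ by at most $\sum_{i\le b}i<2b$. So the parcels at level $t$ weigh at most $2t$ more than the mass that starts or arrives there. Parcels are left over only when every type has received its full share. By conservation of flow, the trunk therefore receives at most $(\Lambda+8)t$ at level $t$. Its weight after level $t$ is at most $(2\Lambda+16)t$. After the last level it contains every piece.

**Step 3: the cost.** Every internal node joins a parcel of some level $i$ to a subtree of weight at most $ci$, and each parcel is joined in this way at most once. The cost is at most $F(p,p)$ for a piece of size $p$, and at most $F(b,t)$ for a parcel delivered by type $(b,t)$. The total is at most the start charge plus $12\sum_\tau Z(\tau)F(\tau)$. Now (7) gives the first bound.

For the second, join the extra piece to the trunk after all levels up to $H$ have been processed. The trunk then weighs at most $cH$, so this costs at most $F(H,A)$. All later parcels have levels $i\ge A$, where the trunk weighs at most $(2\Lambda+17)i\le ci$. The other estimates are unchanged. □

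### 4.4 Rerouting Around a Gap

To use an anchor in Lemma 4.3, we must eliminate the routes that enter its gap. Discarding them could leave a fragment without any cut option. The next lemma repairs such routes using the fragment's whole options.

**Lemma 4.4.** *Fix a gap and a cost function $F$. For each fragment $e$ in some set, let $\mu_e$ and $\nu_e$ be flows of the same positive total mass. Suppose that the routes of $\mu_e$ start below $A_e$, and that the routes of $\nu_e$ start at $A_e$ and are clean. Put $\mu=\sum_e\mu_e$ and $\nu=\sum_e\nu_e$. Then there is a flow $\mu'$ on clean routes with $s_{\mu'}=s_\mu$ and*
$$\lambda(\mu')\le\lambda(\mu)+2\lambda(\nu),\qquad \mathrm{cost}_F(\mu')\le5\,\mathrm{cost}_F(\mu)+2\,\mathrm{cost}_F(\nu).$$

*Proof.* Let the gap be $(H,A)$. Since the routes of $\nu_e$ are clean, $A_e\le H$. A route of $\mu_e$ that ends below $A_e$ is therefore clean, and we keep it.

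For any other route of $\mu_e$, let $j\ge1$ be the first index with $t_j\ge A_e$. Call the prefix ending at $t_{j-1}$ its *stub*, call $t_{j-1}$ its *exit level*, and call $(b_j,t_j)$ its *exit type*. The stub retains the route's mass and fragment.

Fix an exit type $(b,t)$ whose stubs have total mass $G>0$. Put $z=z_\mu(b,t)$ and $\theta=G/(4z)$. Call one of these stubs *low* if its exit level is below $\theta$, and *high* otherwise. The low stubs have mass at most $\sum_{i<\theta}iz\le2\theta z=G/2$, where the sum is over levels. So the high stubs have mass $G'\ge G/2$.

Continue a high stub of $e$ with exit level $i$ by a *connecting leg* of type $(i,A_e)$. After that, distribute it over the routes of $\nu_e$ in proportion to their masses. Divide each low stub among the high stubs in proportion to their masses, and give each part the same continuation as its high stub. This is valid because low exit levels are below high ones. Do this for every exit type.

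Each new route either has the same last leg as a route of $\nu$ or ends at some $A_e\le H$. Hence it is clean. Starting masses have not changed.

A high stub of mass $m$ is joined by low mass at most $m$. So the continuations after the connecting legs form a flow of at most $2\nu$. This proves the bound on $\lambda$.

It remains to pay for the connecting legs. On its connecting leg, our high stub has ratio of mass to boarding level $m/i\le4zm/G$. At each low level, the mass joining it has ratio at most $zm/G'\le2zm/G$. These are different levels, so together they add at most $4zm/G$ to $z_{\mu'}(i,A_e)$.

Since $i\le b$ and $A_e\le t$, we have $F(i,A_e)\le F(b,t)$. Summing over high stubs, the connecting legs for this exit type cost at most $4zF(b,t)$. All connecting legs thus cost at most $4\,\mathrm{cost}_F(\mu)$. The start charge, kept routes and stubs together cost at most $\mathrm{cost}_F(\mu)$, and the continuations cost at most $2\,\mathrm{cost}_F(\nu)$. □

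### 4.5 Rounding the Relaxation

From now on, let $\eta=1/25$ and $\varepsilon=\eta/(4L^3)$.

**Lemma 4.5.** *An $\varepsilon$-solution of value $V$ can be converted into a layout whose cost under $f_s,f_m$ is at most $2^{16}V$.*

*Proof.* **Filtering.** Delete every option that uses, in either of its clusters $v$, a fleet with $o_v<\varepsilon$. By (2), each fragment loses probability at most $2L^3\cdot2\varepsilon=\eta$. Below, probabilities and the flows $\mu_v$ refer to the remaining options, without renormalization. By (1), $z_{\mu_v}(b,t)\le2\sum_kk\,o_v(b,t,k)$. Together with (3), this gives
$$\sum_v\big(\mathrm{cost}_{F_v}(\mu_v)+\Gamma_v\big)\le2V,\qquad\lambda(\mu_v)\le2.\tag{8}$$

**Choosing anchors.** Let $c_e$ and $w_e$ be the probabilities of the cut and whole options of $e$, so that $c_e+w_e\ge1-\eta$. Call $e$ *intact* if $c_e<\eta$. In that case $w_e>1-2\eta$. Say that $v$ is *anchored at $e$* if $e$ is intact and makes a claim in $v$ with probability at least $1-3\eta$.

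Summing (4) over $A$ shows that the claim probabilities in $v$ total at most $1+\eta$. So if $v$ is anchored at $e$, every other fragment makes a claim in $v$ with probability at most $4\eta$. In particular, the anchor is unique.

For such a $v$, (4) also gives $\sum_{H'}\gamma_v(H',A_e)\ge1-4\eta$. Assign to $v$ the gap $(H,A_e)$, where $H$ is least with
$$\sum_{H'\le H}\gamma_v(H',A_e)\ge1-5\eta.$$
The gaps $(H',A_e)$ with $H'\ge H$ have total probability at least $\eta$. Hence
$$F_v(H,A_e)\le25\,\Gamma_v.\tag{9}$$

Call a route in $v$ *good* if $v$ is unanchored or the route is clean for the gap of $v$. By (5), any fragment has a route in $v$ that is not good with probability at most $6\eta$. Subtracting also the probability of a claim, we obtain:

(∗) If $v$ is anchored at a fragment other than $e$, and $w_e\ge11\eta$, then the whole options of $e$ with a good route in $v$ have probability at least $\eta$.

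**Choosing pieces.** Given a set of options of $e$ with probability at least $\eta$, we *select* it in $v$ by rescaling the flow it contributes to $\mu_v$ to total mass $2|e|$. The scaling factor is at most $4/\eta=100$. There are three cases.

1. *The fragment $e$ is intact.* In each of its clusters $v$ not anchored at $e$, select its whole options with a good route in $v$. They have probability at least $\eta$. This follows from (∗) if $v$ is anchored, and from $(1-2\eta)-(1-3\eta)=\eta$ otherwise.
2. *It is not intact, and $w_e<11\eta$.* In both clusters, select its cut options with two good routes. They have probability at least $(1-12\eta)-12\eta=\eta$.
3. *It is not intact, and $w_e\ge11\eta$.* In both clusters, select all its cut options. They have probability $c_e\ge\eta$.

In case 1, give $e$ one piece of size $A_e<2|e|$. In cases 2 and 3, the selected mass $s_e(p)$ starting at $p$ is the same in both clusters. Give $e$ exactly $\lfloor s_e(p)/p\rfloor$ pieces of size $p$, for each level $p\le|e|/2$. Their total size is at least $2|e|-\sum_{p\le|e|/2}p\ge|e|$.

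**Building trees.** Let $\mu_v'$ be the sum of the flows selected in $v$, with one change if $v$ is anchored. In that event, apply Lemma 4.4 to the fragments of $v$ in case 3. For $\mu_e$, use the selected flow. For $\nu_e$, use the good routes provided by (∗), rescaled to mass $2|e|$. Replace $\sum_e\mu_e$ by the flow that the lemma produces.

All routes of $\mu'_v$ are now good. Apart from its anchor, $v$ has at most $s_{\mu_v'}(p)/p$ pieces of each size $p$. The unchanged part of the flow, $\sum_e\mu_e$ and $\sum_e\nu_e$ are each at most $100\mu_v$. Therefore
$$\mathrm{cost}_{F_v}(\mu'_v)\le800\,\mathrm{cost}_{F_v}(\mu_v),\qquad\lambda(\mu'_v)\le400\,\lambda(\mu_v)\le800.$$

Since $2048\ge2\cdot800+17$, Lemma 4.3 applies, with the anchor, if any, as the extra piece. By (9), it gives a tree for $v$ of cost at most $19200\,\mathrm{cost}_{F_v}(\mu_v)+25\Gamma_v$. By (8), all the trees together cost at most $38400V\le2^{16}V$. Shrinking the pieces of each fragment $e$ to total size $|e|$ yields the layout. □

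## 5. COMPUTING THE DISTANCE

### 5.1 The Approximation Algorithm

The options need not be listed, because a cheapest option can be found by shortest path computations on the levels. Appendix A uses this to prove the following lemma.

**Lemma 5.1.** *Given $B\ge0$, a deterministic algorithm running in time $N\log^{O(1)}N$ either returns an $\varepsilon$-solution of value at most $2B$ or fails. It does not fail if the program has a feasible solution of value at most $B$.*

*Proof of Theorem 4.1.* Run the algorithm of Lemma 5.1 with $B=0$ and with every $B=2^jD$ such that $1/4\le2^j\le16N$ and $D$ is a value of $f_s^{(2048)}$ or $f_m^{(2048)}$ at a pair of levels. There are $O(L^3)$ such budgets. By Lemma 4.2, one lies in $[B^*,2B^*]$. The best solution returned thus has value
$$V\le4B^*\le16\,GMD^{(2^{15})}(R,S).$$
Lemma 4.5 turns it into a legal path of the stated cost. For $K$-doubling costs we have $f^{(2^{15})}\le K^{15}f$, which gives the second assertion.

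It remains to bound the time for rounding. The solution uses $N\log^{O(1)}N$ options, and filtering and selection scan them.

In Lemma 4.4 we do not list the new routes. We compute only the starting masses, the ending masses and the numbers $\mu'(i;b,t)$. One scan gives $G$, $G'$ and the low mass at each level, for every exit type. A second scan gives the masses on connecting legs and the total mass continuing along each $\nu_e$. A scan of the $\nu_e$ then completes the totals.

These $O(L^3)$ totals form a flow in an acyclic network on the levels, so they can be decomposed into $O(L^3)$ routes. The hypotheses and bound of Lemma 4.3 depend only on the totals, so any decomposition will do. For a cluster $v$, that lemma handles $|v|L^{O(1)}$ carriers and parcels, in polylogarithmic time each. □

### 5.2 Exact Computation

Some costs that are not order independent, such as $x+y$ and $\log(1+x+y)$, can still be handled exactly. Taking $g_s=g_m=0$ below recovers the linear-time result of [1].

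**Theorem 5.2.** *Suppose that $f_s(x,y)=f_s^0(x,y)+g_s(x+y)$ and $f_m(x,y)=f_m^0(x,y)+g_m(x+y)$. Here $f_s^0,f_m^0$ are order independent cost functions, and $g_s,g_m$ are nonnegative, nondecreasing and concave on $[0,\infty)$. Then it is optimal to leave every fragment whole and use a Huffman tree in every cluster. This layout can be found in time $O(N)$.*

*Proof.* First use only the costs $g_s(x+y)$ and $g_m(x+y)$, and take an optimal layout with the fewest pieces. Suppose that a fragment has two pieces, of sizes $p$ and $p'$. Change these sizes to $p+u$ and $p'-u$ for $u\in[-p,p']$. All node weights are affine in $u$, so the cost is concave in $u$ and is minimized at an endpoint. There one piece is empty, and deleting it cannot raise the cost. This contradicts the choice of layout.

Thus all fragments are whole, and Huffman trees are optimal by the theorem of Glassey and Karp [6] stated in Section 3. The resulting path is a bare necessities path. By [1, Theorem 4.2], it is also optimal for $f_s^0,f_m^0$. It is therefore optimal for the sum.

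Bucket sorting finds the fragments and orders them by size in time $O(N)$. Huffman trees on sorted weights take linear time [13]. □

## 6. HARDNESS

Theorem 4.1 cannot be strengthened to an exact algorithm, or to an approximation scheme, unless P = NP. Consider the 3-doubling cost functions
$$f_s(x,y)=\begin{cases}3&\text{if }\min(x,y)\ge2,\\1&\text{otherwise,}\end{cases}\qquad f_m(x,y)=\begin{cases}3&\text{if }\min(x,y)\ge2\text{ and }\max(x,y)\ge5,\\1&\text{otherwise.}\end{cases}$$

**Theorem 6.1.** *For these costs there is a $\delta>0$ such that approximating GMD within a factor $1+\delta$ is NP-hard, even when all clusters have at most 11 records.*

*Proof.* For some $\delta_0>0$, it is NP-hard to approximate the minimum size $\kappa$ of a vertex cover within a factor $1+\delta_0$ in graphs of maximum degree three [14]. Take such a graph, with edge set $E$.

For each vertex, create a cluster of $R$ with five records, called its *base*. For each edge, create a cluster of $R$ with four records, divided into one *pair* for each endpoint. For each vertex, $S$ has a cluster consisting of its base and its pairs. The fragments are the bases and the pairs.

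Consider a layout with $X$ more pieces than fragments and with $Y$ operations of cost $3$. It has $|E|+X$ splits and $2|E|+X$ merges, so it costs $3|E|+2(X+Y)$. We show that the minimum of $X+Y$ is $|E|+\kappa$.

Take a minimum vertex cover. For each edge, leave whole the pair of one endpoint in the cover, and detach the two records of the other pair one at a time. At each vertex, first merge the whole pairs with one another, then merge the result with the base, and finally add the single records. This gives $X=|E|$ and $Y\le\kappa$.

Conversely, given any layout, let $C$ be the set of vertices whose base is divided or that have a whole pair. Each vertex of $C$ contributes at least one to $X+Y$. Indeed, either its base has an extra piece, or the merge that first unites its base with a whole pair costs $3$. Each edge contributes at least one more, since either a pair is divided or its cluster undergoes a $(2,2)$ split. An edge with no endpoint in $C$ has both pairs divided and contributes two.

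If $U$ edges have no endpoint in $C$, then
$$X+Y\ge|E|+|C|+U\ge|E|+\kappa,$$
because adding an endpoint of each such edge to $C$ gives a cover.

Hence $GMD(R,S)=5|E|+2\kappa$. Since $|E|\le3\kappa$, this is at most $17\kappa$. A $(1+\delta)$-approximation of GMD therefore gives a $(1+8.5\delta)$-approximation of $\kappa$. Take $\delta=\delta_0/9$. □

## 7. CONCLUSION

Without order independence, bare necessities paths can be too expensive by a linear factor, and computing GMD can be NP-hard. Nevertheless, every fixed pair of doubling cost functions admits a constant-factor approximation in near-linear time. For some such pairs, that factor cannot be made arbitrarily close to one unless P = NP.

Two questions remain. First, the factor $2^{20}K^{15}$ is far from the lower bound and too large to be a practical guarantee. Second, for costs that are not doubling, Theorem 4.1 compares its output only with the rescaled distance. We do not know whether one absolute approximation factor is achievable for all cost functions.

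## APPENDIX

## A. SOLVING THE RELAXATION

Section 5.1 relied on a fast approximate solver. Here we prove Lemma 5.1 by applying the method of [11, 12] to our program.

**Packing form.** Regard each fragment, each cluster, and each pair of a cluster and a fleet as an *agent* holding a probability distribution. The agent $(v,\phi)$ has two choices, with probabilities $o_v(\phi)$ and $1-o_v(\phi)$.

In each of (1)–(5), one minus the right side is a sum of probabilities. Adding it to both sides puts the constraint in the form "a nonnegative linear combination is at most $1$". For $B>0$, add the constraint $\text{value}/B\le1$. For $B=0$, instead remove all choices of positive cost. Every agent retains a choice of cost zero.

Let $M=O(NL^4)$ bound both the number of agents and the number of constraints. Each choice has $O(L^2)$ nonzero coefficients.

**Cheapest choices.** Given weights on the constraints, the *price* of a choice is the weighted sum of its coefficients. Every agent can find a cheapest choice in time $L^{O(1)}$. For agents other than fragments, enumeration suffices.

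For a fragment, the price of a route has a term for its start, a term for each labeled leg with its boarding level, and a final term from (3) and (5). The final term depends only on the last leg, or on the start if there are no legs. Thus, for each starting level and each of the two clusters, a cheapest route is a shortest path in an acyclic graph of size $L^{O(1)}$. Comparing starting levels and claims gives a cheapest option.

**The algorithm.** Put $\beta=\varepsilon/4$ and $T=\lceil\beta^{-2}\ln M\rceil$. Every constraint starts with weight $1$ and load $0$. In each of $T$ rounds, every agent allocates one unit of probability by repeating the following steps.

1. Find a cheapest choice.
2. Allocate to it as much of the remaining unit as possible without increasing any load by more than $1$. A load increases by the amount allocated times the choice's coefficient.
3. If a load has increased by $\Delta$, multiply its constraint's weight by $1+\beta\Delta$.

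Fail if a load ever exceeds $(1+\varepsilon)T$. Otherwise, return the average of the $T$ rounds. This is an $\varepsilon$-solution of value at most $(1+\varepsilon)B\le2B$.

Every allocation either completes an agent's unit or raises some load by exactly $1$. There are therefore $O(MT)$ allocations, and the running time is $N\log^{O(1)}N$.

**Success.** Suppose that a feasible solution of value at most $B$ exists. Let $W$ and $W'$ be the total weights before and after a round. An allocation increases the total weight by $\beta$ times its amount times its price.

Weights never decrease. So each price paid by an agent is at most the expected price of its feasible distribution under the weights at the end of the round. By feasibility, these expected prices sum to at most $W'$. Hence $W'\le W+\beta W'$, and the total weight after $T$ rounds is at most $M(1-\beta)^{-T}$.

Since $1+\beta\Delta\ge(1+\beta)^\Delta$ for $0\le\Delta\le1$, a constraint with load $\ell$ has weight at least $(1+\beta)^\ell$. It follows that
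$$\ell\le\frac{\ln M-T\ln(1-\beta)}{\ln(1+\beta)}\le T\,\frac{\beta+2\beta^2}{\beta-\beta^2/2}\le(1+4\beta)T=(1+\varepsilon)T.$$
The algorithm therefore does not fail. □
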